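# The exact cost of maximum selection with adversarial comparators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the number of adversarial comparisons needed to select the maximum of $n$ numbers with the optimal error 2. Acharya, Jafarpour, Orlitsky and Suresh showed that $8n$ comparisons suffice in expectation, a bound later lowered to $2n$. We give an algorithm that never exceeds error 2 and stops within $(2+\varepsilon)n$ comparisons except with probability $\exp(-\Omega_\varepsilon(n/\log^2n))$. We prove that the constant 2 and the order $n/\log^2 n$ of the exponent are both optimal. More generally, the fixed budget needed for a small failure probability $\delta$ is $\Theta(n+\log^2n\,\log(1/\delta))$, for $\log(1/\delta)$ up to nearly $n^{4/3}$. We also lower the expected cost of sorting with error 2 from about $1.386\,n\log_2n$ to $1.233\,n\log_2n$, and apply the selection algorithm to density estimation.**

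## I. Introduction

Choosing the best of many alternatives from pairwise comparisons is a basic step in competitions, surveys and statistical model selection. A comparison is usually reliable when one alternative is clearly better, and unreliable otherwise. An *adversarial comparator* models this: it is correct on two numbers more than 1 apart, and an adversary decides the other outcomes.

With such a comparator, the best guarantee one can give is an output within 2 of the maximum. [1] showed that quick-select gives this guarantee with $8n$ expected comparisons, and [2] improved the analysis to $2n$. Two questions remain. Exact comparators need only $n-1$ comparisons, so is the factor 2 necessary? And what happens when the budget is fixed in advance? Quick-select needs a budget of order $n\log n/\log\log n$ just to finish with probability $1-1/n$.

We answer both questions. In the table, $\delta$ is the probability that the error exceeds 2.

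| Task | Previous bound [2] | This paper |
|---|---|---|
| Maximum, expected cost, $\delta=0$ or $\delta\to0$ | less than $2n$ | $(2-o(1))n$ is necessary |
| Maximum, fixed budget, $\delta=1/n$ | $O(n\log n/\log\log n)$ | $(2+o(1))n$, optimal |
| Maximum, fixed budget, general $\delta$ | $O\big(n\frac{\log(1/\delta)}{\log\log(1/\delta)}\big)$ | $\Theta(n+\log^2n\,\log\frac1\delta)$ |
| Sorting, expected cost, $\delta=0$ | $2n\ln n\approx1.386\,n\log_2n$ | $1.233\,n\log_2n$ for large $n$ |

Section II reviews earlier work and Section III recalls the link to density estimation. Section IV defines the problems and states the main theorem, with the range of $\delta$. Section V contains the lower bounds and algorithms, and Section VI the application.

## II. Related work

[3] study deterministic maximum selection with error 2. They prove an upper bound of $2n^{3/2}$ and a lower bound of $\Omega(n^{4/3})$. They also give a randomized linear algorithm with error 3. [4] obtained deterministic bounds of the same orders for finding a *king* of a tournament, a vertex that reaches every other in at most two steps. Their lower bounds use an adversary that favors items with few earlier wins. Lemma 5 is a variant of that argument.

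[2] contains the closest results, listed in the table. It also treats a stronger adversary that reacts to the queries, which we do not consider. [5], [6], [7] show that the randomized query complexity of finding a king is $\Theta(n)$ for constant failure probability. To our knowledge, neither the leading constant nor the dependence on $\delta$ was known for either problem.

[8] find a biased coin by testing candidates at doubling sample sizes against slowly falling thresholds. [9] give a supermartingale analysis of this method and prove that the optimal failure probability with $N$ tosses is $\exp(-\Theta(N/\log^2N))$. Our test for pivots is the method of [8]. From [9] we take the idea of an adversary that weakens a candidate gradually, at a rate measured in Fisher information. Their lower bound does not apply directly here, since each comparison involves two candidates and an algorithm need not use pivots.

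Choosing the quick-sort pivot by sampling is classical [10]. The observation that a tournament has a vertex winning between about a quarter and three quarters of its games is used in [3].

## III. Adversarial noise model and density estimation

Let $P_1,\dots,P_n$ be known densities, and suppose that we have $S$ independent samples from an unknown density $P_0$. The Scheffé test between $P_i$ and $P_j$ selects the candidate whose mass on the set $\{P_i>P_j\}$ is closer to the empirical mass. Let $\Delta$ be the largest difference between the empirical and true masses of these sets, over all $i\ne j$. By [11, Theorem 6.1], the winner $P$ satisfies
$$\|P-P_0\|_1\le3\min\{\|P_i-P_0\|_1,\|P_j-P_0\|_1\}+4\Delta.\tag{1}$$

So the test is reliable when the two distances differ by a factor somewhat larger than 3. Taking logarithms led [1] to a comparator on real values $x_1,\dots,x_n$ with a single constraint:
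$$u\text{ beats }w\quad\text{whenever}\quad x_u>x_w+1.\tag{2}$$
Once the samples are drawn, the outcomes of all the tests are determined.

## IV. Problem statement

### A. Noisy comparators and tournaments

An *instance* consists of values $x_1,\dots,x_n$ and a tournament $T$ on the items $[n]$ that satisfies (2). It is fixed before the algorithm tosses its coins. This is the setting of the query bounds in [1], called *non-adaptive* in [2]. When all values are equal, every tournament is allowed.

A *query* reveals the winner of one pair, and $Q$ denotes the number of queries. The *degree* of an item is the number of queries that have involved it so far. Logarithms written $\log$ are to base 2.

### B. Maximum selection

The error of an output $v$ is $\max_ux_u-x_v$. By (2), a king of $T$ has error at most 2. An algorithm is *$\delta$-correct* if on every instance its error exceeds 2 with probability at most $\delta$.

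Let $\bar N(n,\delta)$ be the infimum, over $\delta$-correct algorithms, of the largest value of $\mathbb EQ$ on any instance. Let $N(n,\delta)$ be the least $N$ for which some $\delta$-correct algorithm always has $Q\le N$. Clearly $N(n,\delta)\ge\bar N(n,\delta)$.

**Theorem 1.** *There are absolute constants $C,\delta_0>0$ such that the following hold for all large $n$.*

*(a) For $n^{-1/8}\le\varepsilon\le1$ there is an algorithm that always has error at most 2 and, on every instance, satisfies $\mathbb EQ<2n$ and*
$$\Pr\Big(Q>(2+\varepsilon)n+C\varepsilon^{-4}\log^2n\,\log\tfrac1\delta\Big)\le\delta\qquad\text{for all }0<\delta<1.$$

*(b) For $0\le\delta\le1/2$,*
$$\bar N(n,\delta)\ge\Big(2-\frac{C}{\log\min\{n,1/\delta\}}\Big)n.$$

*(c) If $\delta\to0$ and $\log(1/\delta)=o(n/\log^2n)$, then $N(n,\delta)=(2+o(1))n$. For every fixed $\gamma>0$ and $\exp(-n^{4/3-\gamma})\le\delta\le\delta_0$,*
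$$N(n,\delta)=\Theta_\gamma\big(n+\log^2n\,\log\tfrac1\delta\big).$$

The algorithm returns a king, so the whole theorem also holds for finding a king. The lower bounds remain true if error 2 is relaxed to any error below 3.

### C. Sorting

The error of an ordering $v_1,\dots,v_n$ is $\max_{i\le j}(x_{v_j}-x_{v_i})$. We require it to be at most 2 on every run and count expected queries.

## V. Algorithms

### A. Lower bounds

We begin with the limits that every algorithm must obey. In this subsection we assume, without loss of generality, that no query is repeated. Both lower bounds hide a maximum in a run that has not ruled it out.

Let $T$ be a tournament, $u$ an item, and $G,B$ disjoint sets not containing $u$. The instance $I(T,u,G,B)$ gives value 3 to $u$, value 2 to $G$, value 0 to $B$, and value 1 to the rest. Its tournament is $T$ with every edge that violates (2) reversed.

**Lemma 2.** *Fix the coins of an algorithm. Suppose that, in the queries of its run on $T$, item $u$ loses only to members of $G$, and no member of $B$ beats a member of $G$. If the output lies in $B$, then the algorithm has error 3 on $I(T,u,G,B)$.*

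*Proof:* A reversed edge is either a loss of $u$ to an item outside $G$, or a win of $B$ over $G$. No such edge is queried, so the two runs coincide. ∎

#### 1) The constant 2

In a random tournament, a query can rule out its loser only when its winner is the output or is beaten by the output. This suggests a cost of two queries per item. However, all items of a random tournament are usually kings, so an algorithm that may fail need not check anything. We therefore use a tournament made of large groups of items that behave alike.

Let
$$D=\big\lfloor\tfrac16\log\min\{n,1/\delta\}\big\rfloor,\qquad k=8^D,$$
so that $k^2\le\min\{n,1/\delta\}$. We may assume that $D$ is large, since otherwise Theorem 1(b) is trivial for a suitable $C$.

Let $H$ be a tournament on the *labels* $[k]$. A *cell* of $A\subseteq[k]$ is the set of labels outside $A$ that have a prescribed result against each member of $A$.

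**Lemma 3.** *For large $D$, there is an $H$ in which every cell of every set $A$ with $|A|\le D+2$ has size in the range $(1\pm1/D)k2^{-|A|}$.*

*Proof:* Choose $H$ uniformly at random. The size of a cell is binomial with mean $(k-|A|)2^{-|A|}=\Omega(4^D)$. By the Chernoff bound, it leaves the stated range with probability $\exp(-\Omega(4^D/D^2))$. There are only $\exp(O(D^2))$ cells to consider. ∎

Fix this $H$. Give the items independent uniform labels $g(w)\in[k]$. In the tournament $T_g$, two items with different labels play as their labels do in $H$. Between items with equal labels, the smaller index wins.

For $j\in[k]$, put $s_j(w)=0$ if $g(w)$ beats $j$ in $H$, and $s_j(w)=1$ otherwise. In particular, $s_j(w)=1$ when $g(w)=j$. Run an algorithm on $T_g$ and let $Q'=\min\{Q,2n\}$. Let $K_j$ be the number of items that lose one of the first $Q'$ queries to an item $w$ with $s_j(w)=1$.

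**Lemma 4.** *Fix the coins of the algorithm. For every $j$ there is a random variable $Z_j$ with $\mathbb EZ_j^2=O(D^2n)$ such that, on every run,*
$$K_j\le Q'/2+O(n/D)+Z_j.$$

*Proof:* Write $s=s_j$. Consider an observer who sees the queries and their answers, and who receives some further information. *Opening* an item means showing its label to the observer. Items not yet opened are *closed*.

- Initially, the items with label $j$ are opened.
- Each query is a step. If its two items have equal labels, which we call a *collision*, both are opened in that step.
- After a query, each closed item whose degree has reached $D$ is opened in a step of its own.
- After query $Q'$, the bits $s(w)$ that are still unknown are shown, one per step.

Here $s(w)$ counts as *known* if $w$ is open, has been compared with an item of label $j$, or has had its bit shown. Let $\hat s(w)=s(w)$ if the bit is known, and $\hat s(w)=1/2$ otherwise.

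An item is *settled* if it is open or has lost to an item that now has $\hat s=1$. Until the queries end, $\hat s(w)=1$ implies that $w$ is settled, because $w$ is then open or has lost to an item of label $j$. Let $c(w)$ count the wins of $w$ over items that were unsettled just before the query. Define
$$\Psi=\#\{\text{open items}\}+\sum_wc(w)\hat s(w).$$

At the end, $K_j\le\Psi$. Indeed, take an item counted in $K_j$ that is never opened. It was unsettled just before its first loss to an item with $s=1$, and that loss contributes 1 to the final sum.

*The label of a closed item.* Let $u$ be closed, and let $A$ consist of $j$ and the labels of the past opponents of $u$. Then $|A|\le D+1$. Condition on the observer's record and on all labels except $g(u)$.

A value of $g(u)$ produces this record exactly when it lies outside $A$ and agrees with the recorded results of $u$, and with $s(u)$ if that is known. So $g(u)$ is uniform on one cell of $A$ if $s(u)$ is known. Otherwise it is uniform on the union of two cells, one for each value of $s(u)$. With $\rho=2^{D+2}/k=4^{1-D}$, Lemma 3 gives:

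1. Each value of $g(u)$ has probability at most $\rho$.
2. Each label $a\notin A$ beats $g(u)$ with probability at most $\frac12+\frac1{2D}$.
3. If $s(u)$ is unknown, it equals 1 with probability at most $\frac12+\frac1{2D}$.

By averaging, facts 1 and 3 also hold given the record alone. We use them to bound the expected increase of $\Psi$ in each step, given the record before it. There are three contributions.

*The win itself.* A query contributes $\hat s(\text{winner})$, evaluated before the query, if the loser was unsettled. Otherwise it contributes 0. This is at most $1/2$ unless one item $w$ has $\hat s(w)=1$ and the other item $u$ is unsettled. In that case $w$ is settled, so the contribution is the indicator that $u$ loses. Note that $u$ is closed and has degree at most $D-1$.

If $g(w)=j$, then $u$ loses exactly when $s(u)=1$. This bit is either known to be 0 or covered by fact 3. If $g(w)\ne j$, there are three possibilities, distinguished by the labels other than $g(u)$.

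- If $g(w)\notin A$, then $u$ loses with probability at most $\frac12+\frac1{2D}+\rho$, by facts 1 and 2.
- If $g(w)$ is the label of an open past opponent $w'$ of $u$, then $\hat s(w')=1$. As $u$ is unsettled, it beat $w'$, so it also beats $w$.
- Otherwise $g(w)$ is the label of a closed past opponent of $u$, which is not $w$ itself. By fact 1 applied to these opponents, this has probability at most $(D-1)\rho$.

In all cases the expected contribution is at most $\frac12+\frac1{2D}+D\rho$.

*Collisions.* A collision changes $\Psi$ further only if one of its items is closed. This has probability at most $\rho$. It opens at most two items, each with $c\le D$, so it adds at most $D+2$.

*Other disclosures.* At most $2Q'/D\le4n/D$ items are opened for reaching degree $D$. Apart from collisions, a bit $s(w)$ becomes known in such an opening, in a final step, or in a query against an item of label $j$. In each case the observer knows beforehand that the bit will be disclosed, and $c(w)$ does not change in the step. By fact 3, the expected increase of $c(w)\hat s(w)$ is at most $c(w)/(2D)$. Each bit is disclosed once and $\sum_wc(w)\le2n$, so these terms total at most $n/D$.

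Since $D\rho=O(1/D)$, the conditional expected increases sum to at most $Q'/2+O(n/D)$ on every run. There are at most $4n$ steps, and each changes $\Psi$ by $O(D)$. Hence the sum of the centered increases, which is a martingale, has second moment $O(D^2n)$. The initial value of $\Psi$ has mean $n/k\le n/D$ and variance at most $n$. Take $Z_j$ to be the sum of the martingale and the centered initial value. ∎

*Proof of Theorem 1(b):* Let $W=\max_j|Z_j|$. Since $k^2\le n$,
$$\mathbb EW\le\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}=O(D\sqrt{kn})=O(Dn/\sqrt k)=O(n/D).$$

Let $v$ be the output on $T_g$. Let $U$ be the set of items $u\ne v$ that lose queries only to items $w$ with $s_{g(v)}(w)=0$. Then
$$|U|\ge n-Q'/2-O(n/D)-W.$$
When $Q\le2n$ this follows from Lemma 4, and when $Q>2n$ the right side is not positive.

Choose $j\in[k]$ and $u\in[n]$ uniformly, independently of everything else. Put
$$G=\{w\ne u:s_j(w)=0\},\qquad B=\{w\ne u:g(w)=j\}.$$
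Every member of $G$ beats every member of $B$ in $T_g$. If $j=g(v)$ and $u\in U$, Lemma 2 shows that the algorithm fails on $I(T_g,u,G,B)$. This random instance is independent of the coins, so
$$\delta\ge\frac{\mathbb E|U|}{kn}\ge\frac{n-\mathbb EQ/2-O(n/D)}{kn}.$$
As $k\delta\le1/k$, we obtain $\mathbb EQ\ge(2-O(1/D))n$. This is an average over $g$, so it holds for some $T_g$ with all values equal. ∎

#### 2) The dependence on $\delta$

Fix $0<\gamma\le1/6$ and a budget $N$ with $n\le N\le n^{4/3-\gamma}$. In this part, implied constants may depend on $\gamma$. We first describe a *moving* comparator, which handicaps items that have been queried often. It is not allowed in our model, but we show that a fixed random tournament imitates it with probability $\exp(-O(N/\log^2n))$.

Let
$$d=\lceil4n^{1/3-\gamma}\rceil,\qquad J=\lfloor\tfrac\gamma2\log n\rfloor,\qquad R=2^J.$$
The *level* $\ell(w)$ of an item is the least $i\ge0$ such that its current degree is at most $2^id$. Define
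$$f_b(i)=\frac12+\frac12\sin\Big(\frac{\pi}{2J}\max\{-b,\min\{b,i\}\}\Big),$$
and note that $f_b(i)+f_b(-i)=1$. The moving comparator lets $u$ beat $w$ with probability $f_J(\ell(w)-\ell(u))$, using the levels just before the query.

Fix the coins of an algorithm with budget $N$. Let $\mu$ be the distribution of its transcript against the moving comparator.

**Lemma 5.** *Let $n$ be large. In every transcript with positive $\mu$-probability and output $v$, there is an item $u\ne v$ of final degree at most $d$ that has lost neither to $v$ nor to an item that has lost to $v$.*

*Proof:* Call an item *low* if its final degree is at most $d$. At least $n-2N/d\ge n/2$ items are low.

The level of a winner exceeds that of the loser by at most $J-1$. So if an item of current degree $a$ beats one of current degree $a'$, then $a\le R\max\{a',d\}$. In particular, each item beats at most $Rd+1$ low items.

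Since $Rd<n^{2/3}$, once $v$ has degree at least $n^{2/3}$ it can only beat items of degree at least $n^{2/3}/R$. There are at most $2NR/n^{2/3}\le2n^{2/3}$ such items. Thus $v$ has $O(n^{2/3})$ wins in all. The number of low items excluded by the statement is therefore
$$O(n^{2/3}Rd)=O(n^{1-\gamma/2})<n/2.\qquad∎$$

Let $\mathcal L$ be the set of vectors in $\{0,\dots,n\}^n$ with at most $2N/d$ nonzero entries. It contains every possible vector of final levels. As $d\ge n^{1/6}$,
$$|\mathcal L|\le(n^2+1)^{2N/d}=\exp(o(N/\log^2n)).$$
For $\theta\in\mathcal L$, draw a tournament with independent edges in which $u$ beats $w$ with probability $f_{J-1}(\theta_w-\theta_u)$. Let $\nu_\theta$ be the distribution of the transcript on this tournament. Let $\Omega_\theta$ be the set of transcripts that have positive $\mu$-probability and final levels $\theta$.

**Lemma 6.** $\nu_\theta(\Omega_\theta)\ge\mu(\Omega_\theta)^2\exp(-O(N/J^2))$.

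*Proof:* Suppose that query $t$ compares $u$ with $w$. Let $a=(1+\sin\varphi)/2$ and $p=(1+\sin\varphi')/2$ be the probabilities that $u$ wins under $\mu$ and $\nu_\theta$, where $\varphi,\varphi'$ are the angles in the definition of $f$. Put
$$r_t=1+|\theta_u-\ell(u)|+|\theta_w-\ell(w)|,\qquad\tau=\frac{\pi r_t}{2J}.$$
Then $|\varphi-\varphi'|\le\tau$ and $\cos\varphi'\ge\sin\frac{\pi}{2J}\ge1/J$. Taylor's theorem gives $|\sin\varphi-\sin\varphi'|\le\tau\cos\varphi'+\tau^2/2$. Hence
$$\chi_t:=\frac{(a-p)^2}{p(1-p)}=\frac{(\sin\varphi-\sin\varphi')^2}{\cos^2\varphi'}\le\Big(\tau+\frac{J\tau^2}{2}\Big)^2=O\Big(\frac{r_t^4}{J^2}\Big).$$

Consider a transcript in $\Omega_\theta$ and an item $u$ with $\theta_u\ge1$. Its final degree $d_u$ exceeds $2^{\theta_u-1}d$. For $1\le i\le\theta_u$, the number of its queries at level $\theta_u-i$ is at most $2^{\theta_u-i}d+1\le2^{2-i}d_u$. Since $\sum_ii^42^{-i}$ converges and $\sum_ud_u\le2N$, we get $\sum_tr_t^4=O(N)$. So on $\Omega_\theta$,
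$$\prod_t(1+\chi_t)\le\exp(O(N/J^2)).$$

At every node of the decision tree, $a^2/p+(1-a)^2/(1-p)=1+\chi_t$. Summing from the leaves to the root gives
$$\sum_\omega\frac{\mu(\omega)^2}{\nu_\theta(\omega)\prod_t(1+\chi_t(\omega))}=1,$$
where $\omega$ ranges over all transcripts. By the Cauchy–Schwarz inequality,
$$\mu(\Omega_\theta)^2\le\nu_\theta(\Omega_\theta)\sum_{\omega\in\Omega_\theta}\frac{\mu(\omega)^2}{\nu_\theta(\omega)}\le\nu_\theta(\Omega_\theta)\exp(O(N/J^2)).\qquad∎$$

**Lemma 7.** *For large $n$ and $n\le N\le n^{4/3-\gamma}$, every algorithm with budget $N$ has, on some instance, error 3 with probability at least $\exp(-O(N/\log^2n))$.*

*Proof:* Choose $\theta\in\mathcal L$ uniformly and draw a tournament $T$ from it as above. Independently, choose a uniform triple $(u,v,G)$ with $u\ne v$, $|G|\le d$ and $u,v\notin G$. There are at most $n^2(n+1)^d=\exp(o(N/\log^2n))$ triples. Present the instance $I(T,u,G,\{v\})$.

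Fix the coins. Some $\theta$ has $\mu(\Omega_\theta)\ge1/|\mathcal L|$. By Lemma 6, with probability at least $|\mathcal L|^{-3}\exp(-O(N/J^2))$ the run on $T$ is one to which Lemma 5 applies. For such a run, at least one triple satisfies Lemma 2: take $v$ to be the output, $u$ from Lemma 5, and $G$ the set of items to which $u$ lost. Multiplying the probabilities and averaging over the coins proves the lemma. ∎

### B. Quick-select with early stopping

Quick-select compares a random pivot with all remaining items and keeps those that beat it. Its weakness is that a poor pivot costs as much as a good one.

**Example 8.** Take a transitive tournament, and let $2r$ divide $n$. With probability at least $(2r)^{-r}$, each of the first $r$ pivots is among the lowest $n/(2r)$ remaining items. Quick-select then makes at least $rn/2$ queries.

We therefore abandon a pivot that wins too rarely. Following [8], the required rate falls slowly during the scan. A late and costly abandonment then requires a large deviation, whatever the strength of the pivot. Let
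$$\eta=\varepsilon/24,\qquad L=\lceil\log n\rceil,\qquad b=\lceil4L^2\eta^{-2}\ln(4/\eta)\rceil,\qquad M_0=bL/\eta.$$

> **Algorithm $\mathcal A^{\rm stop}$**
>
> **input:** items $[n]$ and a parameter $\varepsilon$
>
> Start with $\mathcal X=[n]$, and repeat the following *attempt* until $\mathcal X$ is empty.
>
> 1. Draw a uniform pivot $p\in\mathcal X$, and let $M=|\mathcal X|-1$.
> 2. Compare $p$ with the other items of $\mathcal X$ in uniformly random order.
> 3. If $M\ge M_0$, pause step 2 at checkpoints $i=0,1,\dots$, placed after $m_i=\min\{2^ib,M\}$ queries and ending with the first $m_i=M$. If $p$ has won less than a fraction $\frac12-2\eta-\frac{i\eta}{L}$ of these $m_i$ queries, *abandon* the attempt and leave $\mathcal X$ unchanged.
> 4. If the attempt was not abandoned, it is *completed*: replace $\mathcal X$ by its items that beat $p$.
>
> **output:** the last pivot

Correctness follows as for quick-select in [1].

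**Lemma 9.** *The output of $\mathcal A^{\rm stop}$ is a king.*

*Proof:* The output survived all earlier completed attempts, so it beats their pivots. Every other item is one of those pivots, lost to one of them, or lost to the output. ∎

Call an attempt *guarded* if $M\ge M_0$. Its checkpoints have $i\le L$. Let $q$ be the fraction of the other items of $\mathcal X$ that the pivot beats in $T$. Each edge has one winner, so $\mathbb Eq=1/2$.

We use Hoeffding's inequality [12]. The mean of $m$ draws from a population in $[0,1]$, with or without replacement, exceeds its expectation by $t$ with probability at most $e^{-2mt^2}$. The same bound holds for falling short by $t$.

**Lemma 10.** *In a guarded attempt:*

*(i) a pivot with $q\ge\frac12-\eta$ is abandoned with probability at most $(L+1)(\eta/4)^{8L^2}$;*

*(ii) the attempt is completed with probability at least $\eta/2$;*

*(iii) for $i\ge1$, any pivot is abandoned at checkpoint $i$ with probability at most $2(\eta/4)^{2^i}$.*

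*Proof:* (i) Abandonment requires a shortfall of $\eta$ at one of at most $L+1$ checkpoints. Each has probability at most $e^{-2b\eta^2}\le(\eta/4)^{8L^2}$.

(ii) Since $\mathbb Eq=1/2$ and $q\le1$, we have $\Pr(q\ge\frac12-\eta)\ge\eta$. The bound in (i) is less than $1/2$.

(iii) The pivot passed checkpoint $i-1$, so its observed fraction of wins fell by more than $\eta/L$. Either the earlier fraction exceeded $q$ by $\eta/(2L)$, or the later one fell short of $q$ by that amount. Both are based on at least $2^{i-1}b$ draws. Each event therefore has probability at most $\exp(-2^ib\eta^2/(4L^2))\le(\eta/4)^{2^i}$. ∎

We first check that early stopping keeps the expected cost below $2n$.

**Lemma 11.** *$\mathcal A^{\rm stop}$ satisfies $\mathbb EQ<2n$.*

*Proof:* Let the *gain* of an attempt be twice the number of items it removes, minus the number of its queries. The gains sum to $2n-Q$. If an attempt were always completed, its gain would be $(2q-1)M+2$, which has mean 2. When $M=0$ the gain is also 2.

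Abandoning after $m$ queries changes the gain by $(1-2q)M-2-m$, which is always at least $-2n$. If $q<\frac12-\eta$ and $m\le\eta M$, the change is at least $\eta M-2\ge0$. If $m>\eta M\ge bL$, the checkpoint has $2^i>L$. So by Lemma 10(i) and (iii), and since $\eta/4\le1/96$, a negative change has probability at most
$$(3L+1)96^{-L}\le\frac1{2n}.$$

Thus every attempt has conditional expected gain at least 1. The gains are bounded, and the number of attempts has finite mean by Lemma 10(ii). Hence $2n-\mathbb EQ\ge1$. ∎

*Proof of Theorem 1(a):* By Lemmas 9 and 11, only the tail bound remains.

A completed guarded attempt keeps at most a fraction $\frac12+3\eta\le\frac58$ of $\mathcal X$. So there are at most $2L$ such attempts, and their total cost is at most
$$\frac{n}{1/2-3\eta}\le(2+16\eta)n.$$
The unguarded attempts cost at most $M_0^2$ in total.

Let $V$ be the total cost of the abandoned attempts, and put $\lambda=\eta/(8b)$. If $m$ is the cost of one guarded attempt, Lemma 10 gives
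$$\mathbb E\big[e^{\lambda m}\mathbf 1_{\text{abandoned}}\big]\le\Big(1-\frac\eta2\Big)e^{\eta/8}+\sum_{i\ge1}2\Big(\frac{\eta e^{\eta/8}}4\Big)^{2^i}\le1-\frac\eta4+\eta^2\le1-\frac\eta8.$$
Attempts on the same set are independent. So, given the past, the cost $V'$ of those abandoned before the next completion satisfies
$$\mathbb Ee^{\lambda V'}\le\sum_{r\ge0}(1-\eta/8)^r=8/\eta.$$
It follows that $\mathbb Ee^{\lambda V}\le(8/\eta)^{2L}$. By Markov's inequality, with probability at least $1-\delta$,
$$Q\le(2+16\eta)n+M_0^2+\frac{2L\ln(8/\eta)}\lambda+\frac{\ln(1/\delta)}\lambda.$$
The two middle terms are $O(\varepsilon^{-6}\log^8n)$. Since $\varepsilon\ge n^{-1/8}$, this is at most $8\eta n$ for large $n$. Finally, $24\eta=\varepsilon$ and $1/\lambda=O(\varepsilon^{-4}\log^2n)$. ∎

*Proof of Theorem 1(c):* Stop $\mathcal A^{\rm stop}$ if it would exceed the bound in (a). This gives a $\delta$-correct algorithm with a fixed budget.

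If $\log(1/\delta)=o(n/\log^2n)$, take
$$\varepsilon=\max\Big\{n^{-1/8},\big(n^{-1}\log^2n\,\log\tfrac1\delta\big)^{1/5}\Big\}.$$
The budget is then $(2+o(1))n$, and (b) gives the matching lower bound when $\delta\to0$.

For general $\delta$, taking $\varepsilon=1$ gives the upper bound. For the lower bound, choose $\delta_0$ so that (b) gives $N:=N(n,\delta)\ge n$. We may assume $\gamma\le1/3$. If $N>n^{4/3-\gamma/2}$, then $N\ge\log^2n\,\log(1/\delta)$ for large $n$. Otherwise Lemma 7, applied with $\gamma/2$, gives $\delta\ge\exp(-O(N/\log^2n))$, as required. ∎

### C. Quick-sort with tested pivots

For sorting, a pivot should split the items evenly. A tournament need not have such a pivot, but a split close to $1:3$ or better can always be found cheaply.

> **Algorithm $\mathcal A^{\rm sort}$**
>
> **input:** a set $\mathcal X$ of $m$ items
>
> 1. If $m\le1$, return $\mathcal X$. Otherwise let $\eta=m^{-1/5}$.
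> 2. Draw a uniform pivot $p$, and compare it with $\lceil\sqrt m\rceil$ independent uniform items of $\mathcal X\setminus\{p\}$. Repeat this step until the fraction of wins lies in $[\frac14-2\eta,\frac34+2\eta]$.
> 3. Compare $p$ with all other items. Recursively sort those that beat $p$ and those that lose to $p$.
>
> **output:** the first list, then $p$, then the second list

Let $h$ be the binary entropy function, so that $1/h(1/4)=1.2326\ldots$

**Theorem 12.** *$\mathcal A^{\rm sort}$ always has error at most 2, and $\mathbb EQ\le(1/h(1/4)+o(1))\,n\log n$.*

*Proof:* If $u$ precedes $w$ in the output, they were separated by a pivot $p$, possibly one of the two. Thus $x_u\ge x_p-1\ge x_w-2$.

If $m\le8^5$, the first pivot is accepted, so let $m>8^5$. Suppose that $r$ items each beat less than a fraction $\frac14-\eta$ of the others. If $r\ge1$, one of them has at least $(r-1)/2$ wins among these $r$ items. Hence $r<(\frac12-2\eta)(m-1)+1$. The same bound holds for the items that beat more than a fraction $\frac34+\eta$. This leaves at least $4\eta(m-1)-1\ge2\eta m$ items in between.

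By Hoeffding's inequality, each of these items is accepted with probability at least $1/2$ when drawn. So a trial succeeds with probability at least $\eta$, and the split costs $m+O(m^{7/10})$ queries in expectation. Moreover, the true winning fraction $q$ of the accepted pivot lies outside $[\frac14-3\eta,\frac34+3\eta]$ with probability at most $\eta^{-1}\exp(-2m^{1/10})$. This tends to 0 as $m$ grows.

Consider the sum of $|\mathcal X|\log|\mathcal X|$ over the sets waiting to be sorted. It starts at $n\log n$, never increases, and ends at 0. A split lowers it by at least $(m-1)h(q)$, whose expectation is at least $(h(1/4)-o(1))m$ as $m\to\infty$.

Fix $\beta>0$. Once $m$ exceeds a constant depending on $\beta$, the expected cost of a split is at most $1/h(1/4)+\beta$ times the expected decrease. There are at most $n$ smaller splits, each of expected cost $O_\beta(1)$. Therefore $\mathbb EQ\le(1/h(1/4)+\beta)n\log n+O_\beta(n)$. ∎

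Unlike the constant in Theorem 1, this constant is not claimed to be optimal.

## VI. Density estimation

We return to the setting of Section III and run $\mathcal A^{\rm stop}$ with one fixed Scheffé test for each pair of candidates. This strengthens [1, Theorem 11], which gives the factor 9 of the full Scheffé tournament with $8n$ expected tests.

**Theorem 13.** *Let $\log(1/\delta)=o(n/\log^2n)$. With at most $(2+o(1))n$ Scheffé tests on every run, one can select a candidate $P$ such that, with probability at least $1-\delta$,*
$$\|P-P_0\|_1\le9\min_i\|P_i-P_0\|_1+16\sqrt{\frac{\ln(4n^2/\delta)}{2S}}.$$

*Proof:* By Hoeffding's inequality and a union bound, $\Delta\le\sqrt{\ln(4n^2/\delta)/(2S)}$ with probability at least $1-\delta/2$. Given the samples, the tests form a fixed tournament. As in the proof of Theorem 1(c), $\mathcal A^{\rm stop}$ finds a king of it within the stated budget with probability at least $1-\delta/2$. A king reaches the closest candidate in at most two steps, so applying (1) at most twice gives the bound. ∎

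Theorem 13 uses only the winner of each test. Algorithms that also use the numerical values of the test statistics attain the better factor 3 in nearly linear time [13], [14], and we do not improve on their accuracy.
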